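\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=2.3cm]{geometry}

\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{Ex}[Def]{Example}
\newtheorem{remark}[Def]{Remark}
\theoremstyle{plain}
\newtheorem{Thm}[Def]{Theorem}
\newtheorem{Cor}[Def]{Corollary}
\newtheorem{Lem}[Def]{Lemma}
\newtheorem{As}[Def]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PR}{\mathbb P}
\newcommand{\G}{\mathbb G}
\newcommand{\Av}{\mathsf E}
\newcommand{\ve}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\ind}{\mathbb I}

\begin{document}

\title{Testing Arbitrary Hypotheses about Normal Populations\\ under Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Tests on multivariate normal populations are often applied to personal data, and
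protecting these data costs observations. We determine this cost, up to universal constants, for
every pair of hypotheses about the means and covariance matrices, in every dimension. If
$N(\delta)$ observations are needed without privacy to keep both error probabilities below
$\delta$, then the optimal sample size under $\ve$-differential privacy is of the exact order
$\ve^{-1}+\inf_{\delta\le1/3}\{N(\delta)+1/(\ve^2\log(1/\delta))\}$. Moreover, the whole power
function of any test on $m$ observations can be reproduced privately from $(1+o(1))m$
observations if $\ve\sqrt m\to\infty$. This condition is sharp and does not involve the
dimension. Both results rest on a new clipping procedure, which bounds the influence of each
observation on a nonlinear statistic and leaves its expectation almost unchanged under all
parameters at once.
\end{abstract}

\section{Introduction}

A study whose outcome is to be published under \textit{differential privacy} (DP) needs more
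participants than an ordinary one, and its planner has to know how many. For the comparison of
two multivariate means, Dunsche, Kutta and Dette (2021) construct a private version of
Hotelling's $t^2$-test. They prove that privatization is asymptotically negligible when the
dimension and the privacy level are fixed. In their simulations, however, the loss of power grows
quickly with the dimension, and they suggest that a prior dimension reduction may be needed.
Two questions arise, for Hotelling's test as for any other test of multivariate analysis. How
much of the loss is forced by privacy itself? And when exactly is it negligible? We answer both
for normal populations.
\\[1ex]\textbf{Related works:} For two simple hypotheses, Canonne et al.\ (2019) characterize the
private sample size up to constants, by means of a clipped likelihood ratio in the spirit of
Huber (1965). Chen, Pasupathy and Awan (2026) treat monotone likelihood ratios. Composite
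hypotheses in high dimensions have been studied one problem at a time. For a normal mean with
known covariance, Narayanan (2022), improving on Canonne et al.\ (2020), finds the sample size up
to logarithmic factors; Canonne et al.\ (2023) consider the robust counterpart. Hung (2026)
obtains rates for sparse means, again up to logarithmic factors, and Kim (2026) studies smooth
two-sample problems.

A second line of work privatizes arbitrary procedures. Subsample-and-aggregate (Nissim,
Raskhodnikova and Smith, 2007; for tests see Kazan et al., 2023) multiplies the sample size by a
factor of order $1/\ve$. It is asymptotically lossless for a large class of asymptotically normal
statistics (Smith, 2011). The wrappers of Linder et al.\ (2025) and Steinke and Steinke (2025)
use larger subsamples, but their distribution-free guarantee then requires a non-private error
probability that is exponentially small in $1/\ve$. We know of no characterization that covers
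all composite hypotheses, even for a normal mean with known covariance.
\\[1ex]\textbf{Our contributions:} We reduce private testing for normal populations to a
classical question, namely how the sample size grows as the error probability decreases
(Theorem~\ref{Thm_main}). The hypotheses are arbitrary, the covariance matrices may be unknown,
unequal and badly conditioned, and the dimension may exceed the sample size. No logarithmic
factor is lost. We also identify $\ve\sqrt m\to\infty$ as the exact condition under which every
test can be privatized without asymptotic loss (Theorem~\ref{Thm_free}). The main tool is
Theorem~\ref{Thm_clip}, which converts a bound on the Euclidean gradient of a statistic into a
bound on its sensitivity. These results describe what is statistically possible. The tests are
not computationally efficient, and the constants are large. All proofs are given in the Appendix.

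\section{Mathematical background}

This section fixes the testing framework and the notion of privacy. We write $|\cdot|$ for the
Euclidean and the Frobenius norm, $\|\cdot\|_p$ for the $L^p$-norm of a random variable and
$[n]=\{1,\dots,n\}$. The relation $a\asymp b$ means that $a/b$ lies between two positive
universal constants.

\subsection{Statistical tests for two samples}

We observe $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$ in $\R^d$, with a law that depends on a parameter
$\theta$. A (randomized) test is identified with its rejection probability $\varphi$, a
measurable function of the data with values in $[0,1]$. Its power function is
$\theta\mapsto\E_\theta\varphi$. The hypotheses $H_0$ and $H_1$ are arbitrary non-empty sets of
parameters. A test has \textit{errors at most $\delta$} if
\[
\sup_{\theta\in H_0}\E_\theta\varphi\le\delta\qquad\text{and}\qquad
\inf_{\theta\in H_1}\E_\theta\varphi\ge1-\delta .
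\]
We denote by $N(\delta)$ the smallest group size for which such a test exists, with
$N(\delta)=\infty$ if there is none.

\subsection{Hotelling's $t^2$-test}

The guiding example has a common, unknown covariance matrix $\Sigma$ and the hypotheses
\begin{equation}\label{Eq_hot}
H_0:\ \mu_X=\mu_Y,\qquad H_1:\ |\Sigma^{-1/2}(\mu_X-\mu_Y)|\ge\Delta .
\end{equation}
Hotelling's test rejects for large values of
$\frac n2(\bar X-\bar Y)^T\hat\Sigma^{-1}(\bar X-\bar Y)$, where $\hat\Sigma$ is the pooled sample
covariance. For normal data and $d\le 2n-2$ this statistic is a multiple of
$\chi^2_d(\vartheta)/\chi^2_{2n-1-d}$, a ratio of independent variables with non-centrality
$\vartheta=\frac n2|\Sigma^{-1/2}(\mu_X-\mu_Y)|^2$ (see Muirhead, 1982).

\subsection{Differential privacy}

Two data sets are \textit{adjacent} if they differ in a single observation.

\begin{Def}[Dwork et al., 2006]
A test $\varphi$ is $\ve$-differentially private if, for all adjacent $z,z'$,
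\begin{equation}\label{Eq_DP}
\varphi(z)\le e^\ve\varphi(z')\qquad\text{and}\qquad1-\varphi(z)\le e^\ve(1-\varphi(z')).
\end{equation}
\end{Def}

Condition \eqref{Eq_DP} concerns all data sets, whether or not they fit the model. We denote by
$N^{DP}(\ve)$ the smallest group size for which an $\ve$-DP test has errors at most $1/3$.

The \textit{sensitivity} of a statistic is its largest change between adjacent data sets. If $F$
has values in $[0,1]$ and sensitivity at most $\sigma$, then
\begin{equation}\label{Eq_mix}
\varphi=\frac{F+\sigma/\ve}{1+2\sigma/\ve}
\end{equation}
satisfies \eqref{Eq_DP}, and $|\varphi-F|\le\sigma/\ve$. It therefore suffices to construct
statistics with small sensitivity and the right expectations.

\section{Privatized tests for normal populations}

We first state the results on tests and then describe the procedure behind them.

\subsection{Sample size and power}

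\begin{As}\label{As_1}
The two samples are independent and of equal size. They consist of i.i.d.\ observations from
$\mathcal N(\mu_X,\Sigma_X)$ and $\mathcal N(\mu_Y,\Sigma_Y)$ respectively, with invertible
covariance matrices. The parameter is $\theta=(\mu_X,\Sigma_X,\mu_Y,\Sigma_Y)$.
\end{As}

No bound on the data, the parameters or the dimension is assumed. The results also hold for a
single sample, with the same proofs.

\begin{Thm}\label{Thm_main}
Under Assumption~\ref{As_1}, for every dimension, all hypotheses $H_0,H_1$ and all
$\ve\in(0,1]$,
\begin{equation}\label{Eq_main}
N^{DP}(\ve)\ \asymp\ \frac1\ve+\inf_{0<\delta\le1/3}
\Big\{N(\delta)+\frac1{\ve^2\log(1/\delta)}\Big\}.
\end{equation}
\end{Thm}

Thus, for $n\gtrsim1/\ve$ and up to constants, privacy is as demanding as an error probability
of $\exp(-1-1/(n\ve^2))$. The distribution-free methods mentioned in the Introduction correspond
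to the single choice $\log(1/\delta)\asymp1/\ve$ in \eqref{Eq_main}. Their bound $N(1/3)/\ve$
improves as follows.

\begin{Cor}\label{Cor_sqrt}
There is a universal constant $C$ such that
$N^{DP}(\ve)\le C\big(N(1/3)+\sqrt{N(1/3)}/\ve\big)$.
\end{Cor}

The next theorem concerns a given test and its entire power function.

\begin{Thm}\label{Thm_free}
Suppose that Assumption~\ref{As_1} holds, and let $\rho,\ve\in(0,1]$.
\begin{itemize}
\item[(i)] For every test $\varphi$ with group size $m$ there is an $\ve$-DP test $\varphi^{DP}$
with group size $\lceil(1+\rho)m\rceil$ such that
\begin{equation}\label{Eq_free}
\sup_\theta|\E_\theta\varphi^{DP}-\E_\theta\varphi|\le
C_\rho\Big(\frac1{\ve\sqrt m}+m^{-1/120}\Big).
\end{equation}
The constant $C_\rho$ depends only on $\rho$.
\item[(ii)] If $m\to\infty$ and $\ve\sqrt m$ stays bounded, then for $d=1$ and
$\varphi=\ind\{\bar X>\bar Y\}$ no choice of $\varphi^{DP}$ makes the left side of
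\eqref{Eq_free} tend to zero.
\end{itemize}
\end{Thm}

\begin{remark}
If $\ve\sqrt m\to\infty$, we may let $\rho$ tend to zero slowly, so that $(1+o(1))m$ observations
suffice. The level can be kept in finite samples. If $\varphi$ has level $\alpha$ and $\gamma$
denotes the bound in \eqref{Eq_free}, then $\frac{\alpha}{\alpha+\gamma}\varphi^{DP}$ is $\ve$-DP
and has level $\alpha$.
\end{remark}

\begin{Ex}[Bounded data]
Normality cannot be replaced by boundedness. Suppose that all observations are zero under $H_0$,
while the $X_i$ are Bernoulli with parameter $p$ under $H_1$. Then $N(1/3)\asymp1/p$. The two
data sets differ in $np$ places on average, so the rejection probabilities of an $\ve$-DP test
differ by at most $np\ve$. Hence $N^{DP}(\ve)\ge1/(3p\ve)$, and Corollary~\ref{Cor_sqrt} fails
for small $p$ and $\ve$.
\end{Ex}

\subsection{Unbiased clipping}

The pairs $(X_i,Y_i)$ form a single normal sample, and a test that protects pairs also protects
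individuals. From now on we therefore consider one sample from $\mathcal N(\mu,\Sigma)$, write
$\theta=(\mu,\Sigma)$ and call its dimension $d$. The observations are the rows of a matrix $z$,
and $\tilde z=[\one,z]$ is this matrix with an additional column of ones.

We call $f:\R^{m\times(d+1)}\to\R$ \textit{regular} if it has a bounded, continuous gradient and
$f(Uw)=f(w)$ for all orthogonal $U$. In this case $f(\tilde z)$ is a function of the sample mean
and the sample covariance. Gradients are measured in standardized coordinates. Let $\zeta$ be an
$m\times d$ matrix of independent standard normal variables and put
\[
f_\theta(w)=f(wA_\theta),\qquad
A_\theta=\begin{pmatrix}1&\mu^T\\0&\Sigma^{1/2}\end{pmatrix},\qquad
\Gamma_{\theta,q}(f)=\big\|\,|\nabla f_\theta(\tilde\zeta)|\,\big\|_q .
\]
We abbreviate $\E_\theta f=\E f_\theta(\tilde\zeta)$.

\begin{Thm}\label{Thm_clip}
For every $\rho\in(0,1]$ there are $c_\rho,C_\rho>0$ with the following property. Let
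$1\le t\le c_\rho\sqrt m$ and $n=\lceil(1+\rho)m\rceil$, and let $f$ be regular with values in a
closed interval $I$ of length at most $t$. Then Algorithm~\ref{Alg} returns a statistic
$f^*:\R^{n\times d}\to I$ with sensitivity at most $C_\rho/\sqrt m$ such that
\[
|\E_\theta f^*-\E_\theta f|\le C_\rho\,t\,(t/\sqrt m)^{1/60}
\qquad\text{for every $\theta$ with }\Gamma_{\theta,\rho m}(f)\le1 .
\]
\end{Thm}

A typical observation has an influence of order $1/\sqrt m$ on $f$. The most extreme ones have
an influence that is larger by a logarithmic factor, already for the sample mean, so the
statistic has to be changed. For a linear statistic one would clip the summands. For a nonlinear
statistic the direction and the centre of the clipping depend on the data, and this dependence
creates new unbounded influences. We remove them in rounds of geometrically decreasing cost.

Let $\eta_0=1$, let $\eta_1$ be a small constant depending on $\rho$, and put
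$\eta_{j+1}=\eta_j/2$ for $j\ge1$. With $b_0=0$, define for $j\ge1$
\begin{equation}\label{Eq_par}
\gamma_j=\eta_j/4,\qquad r_j=\lceil\eta_j^{0.1}n\rceil,\qquad
s_j=\eta_{j-1}^{0.5}\,\eta_j^{-0.4}/\sqrt n,\qquad b_j=b_{j-1}+4s_j .
\end{equation}
Let $K=\lceil t\sqrt n\rceil$, and let $J$ be the first index with $\eta_J\le(K/n)^{1/20}$. The
rows are divided into consecutive \textit{pools} $P_0=[m],P_1,\dots,P_J$, where $|P_j|=r_j$ for
$j\ge1$. We write $n_j$ for the last index of $P_j$ and call the rows after $n_J$
\textit{spare}. Let $\psi_j$ be a smooth odd function with $0\le\psi_j'\le1$, $|\psi_j|\le b_j$
and $\psi_j(x)=x$ for $|x|\le b_{j-1}+3s_j$.

Each row $i$ receives an auxiliary label $u_i$, uniform on $[0,1]$, and is called \textit{idle}
in round $j$ if $u_i\le\gamma_j$. For $B\subset[n]$ let $\G(B)$ be the group of orthogonal
$n\times n$ matrices that fix $\one$ and all unit vectors $e_k$ with $k\notin B$. These matrices
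preserve the law of every normal sample, a fact familiar from rotation tests (Langsrud, 2005).

In round $j$, the \textit{step for row $i\le n_{j-1}$} replaces a function $F(z,u)$ by
\begin{equation}\label{Eq_step}
F'=F^\circ+\ind\{u_i>\gamma_j\}\,\psi_j(F-F^\circ).
\end{equation}
To define the centre $F^\circ$, let $\Av$ be the operator that averages a function over $u_i$
and over $z\mapsto Vz$, with $V$ Haar distributed on $\G(\{i\}\cup P_j)$. Then $F^\circ$ is the
unique function with $\Av F^\circ=F^\circ$ for which $\Av F'=\Av F$. The step changes no
expectation, whatever $\theta$ is. The influence that is cut off passes to the pool, where the
rotation spreads it thinly, and the next round deals with this remainder.

After the last round, let $\bar F(z)$ be the average of $F(z,u)$ over $u$. For $D\subset[n]$
with $|D|\le K$, let $\bar F_D(z)$ be the same average with the labels in $D$ set to zero. Let
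$z^D$ arise from $z$ by overwriting the rows in $D\cap[n_J]$ with the first spare rows outside
$D$, and put
\begin{equation}\label{Eq_Z}
\mathcal Z=\big\{z:\ |\bar F_D(z)-\bar F_D(z^D)|\le t\eta_J^{1/3}\text{ for all }|D|\le K\big\}.
\end{equation}

\begin{algorithm}[h]
\caption{Unbiased clipping (UC)}\label{Alg}
\textbf{Input:} regular function $f$ with values in $I$, parameters $\rho$ and $t$\\
\textbf{Output:} statistic $f^*$ with sensitivity at most $2b_J$
\begin{algorithmic}[1]
\State Set $F(z,u):=f(\tilde z_{[m]})$, where $\tilde z_{[m]}$ denotes the first $m$ rows of $\tilde z$
\For{$j=1,\dots,J$}
\For{$i=1,\dots,n_{j-1}$}
\State Replace $F$ by the function $F'$ in \eqref{Eq_step}
\EndFor
\EndFor
\State Set $f^*(z):=\inf_{z'\in\mathcal Z}\{\bar F(z')+2b_J\,\#\{i:z_i\ne z_i'\}\}$, truncated to $I$
\State \Return $f^*$
\end{algorithmic}
\end{algorithm}

The algorithm does not use $\theta$. Its last step is the extension of McShane (1934), which
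Canonne et al.\ (2020) and Narayanan (2022) also apply to a set of typical samples. The idea of
repairing the Lipschitz property one coordinate at a time, without damage to the other
coordinates, appears in Jha and Raskhodnikova (2013). The difficulty in our setting is that all
steps of a round share one pool.

\section{Applications}

By Theorem~\ref{Thm_main}, a non-private calculation yields both a private test and the matching
lower bound. We illustrate this with two mean comparisons, for $\Delta,\ve\in(0,1]$.

\begin{Cor}\label{Cor_hot}
For Hotelling's problem \eqref{Eq_hot},
\[
N^{DP}(\ve)\asymp d+\frac{\sqrt d}{\Delta^2}+\frac{d^{1/3}}{\Delta^{4/3}\ve^{2/3}}
+\frac1{\Delta\ve}.
\]
\end{Cor}

For $\Delta=1$, the distance used in the simulations of Dunsche, Kutta and Dette (2021), the
order is $d+1/\ve$. For normal data the costs of dimension and privacy then simply add.

\begin{Cor}\label{Cor_sparse}
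Let $\Sigma_X=\Sigma_Y=I_d$ and $s\in[d]$. Consider $H_0:\mu_X=\mu_Y$ against the alternative
that $\mu_X-\mu_Y$ has at most $s$ non-zero entries and norm at least $\Delta$. Then
\[
N^{DP}(\ve)\asymp\frac s{\Delta^2}
\log\Big(1+\frac{\sqrt d+(d\Delta^2/\ve^2)^{1/3}}s\Big)+\frac1{\Delta\ve}.
\]
\end{Cor}

For $s=d$ this is the rate of Narayanan (2022) without its logarithmic factors. For sparse
means, the bounds of Hung (2026) hold for sub-Gaussian data and agree up to such factors.

\section{Conclusion}

For normal populations, the sample size of the best private test is determined up to constants
by the non-private function $N(\delta)$. Privatization is asymptotically free for all tests
exactly when $\ve\sqrt m\to\infty$, so in this range any loss that grows with the dimension is
due to the method. Three questions remain open: the exact constants when $\ve\sqrt m$ stays
bounded, the hypotheses for which \eqref{Eq_main} is attainable in polynomial time, and the
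extension to other exponential families.

\section*{References}
\begin{small}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}
\item Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. \textit{Bernoulli} 8.
\item Canonne, C., Hopkins, S., Li, J., Liu, A. and Narayanan, S. (2023). The full landscape of robust mean testing. arXiv:2307.10273.
\item Canonne, C., Kamath, G., McMillan, A., Smith, A. and Ullman, J. (2019). The structure of optimal private tests for simple hypotheses. \textit{STOC}.
\item Canonne, C., Kamath, G., McMillan, A., Ullman, J. and Zakynthinou, L. (2020). Private identity testing for high-dimensional distributions. \textit{NeurIPS}.
\item Chen, Y.-W., Pasupathy, R. and Awan, J. (2026). Near-optimal private tests for simple and MLR hypotheses. arXiv:2601.21959.
\item Dunsche, M., Kutta, T. and Dette, H. (2021). Multivariate mean comparison under differential privacy. arXiv:2110.07996.
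\item Dwork, C., McSherry, F., Nissim, K. and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. \textit{TCC}.
\item Grinberg, E. (1986). Radon transforms on higher rank Grassmannians. \textit{J. Differential Geom.} 24.
\item Huber, P. (1965). A robust version of the probability ratio test. \textit{Ann. Math. Statist.} 36.
\item Hung, E. (2026). Minimax signal detection in regression under differential privacy. arXiv:2611.04064.
\item Jha, M. and Raskhodnikova, S. (2013). Testing and reconstruction of Lipschitz functions with applications to data privacy. \textit{SIAM J. Comput.} 42.
\item Kazan, Z., Shi, K., Groce, A. and Bray, A. (2023). The test of tests. arXiv:2302.04260.
\item Kim, I. (2026). Sharp minimax rates for smooth two-sample testing under central differential privacy. arXiv:2607.23974.
\item Klartag, B. and Regev, O. (2011). Quantum one-way communication is exponentially stronger than classical communication. \textit{STOC}; arXiv:1009.3640.
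\item Langsrud, \O. (2005). Rotation tests. \textit{Stat. Comput.} 15.
\item Linder, E., Raskhodnikova, S., Smith, A. and Steinke, T. (2025). Privately evaluating untrusted black-box functions. arXiv:2503.19268.
\item McDiarmid, C. (1989). On the method of bounded differences. \textit{Surveys in Combinatorics}.
\item McShane, E. (1934). Extension of range of functions. \textit{Bull. Amer. Math. Soc.} 40.
\item Muirhead, R. (1982). \textit{Aspects of Multivariate Statistical Theory}. Wiley.
\item Narayanan, S. (2022). Private high-dimensional hypothesis testing. \textit{COLT}; arXiv:2203.01537.
\item Nissim, K., Raskhodnikova, S. and Smith, A. (2007). Smooth sensitivity and sampling in private data analysis. \textit{STOC}.
\item Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. \textit{Lecture Notes in Math.} 1206.
\item Smith, A. (2011). Privacy-preserving statistical estimation with optimal convergence rates. \textit{STOC}.
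\item Steinke, G. and Steinke, T. (2025). Privately estimating black-box statistics. arXiv:2510.00322.
\item Tsybakov, A. (2009). \textit{Introduction to Nonparametric Estimation}. Springer.
\end{list}
\end{small}

\appendix
\section{Proofs and technical details}

The letters $c,C$ denote positive universal constants that may change from line to line. We use
the Maurey--Pisier inequality (Pisier, 1986, Theorem 2.2 and its proof) in the following form.
Let $g,g'$ be standard normal vectors in $\R^k$ and let $g_0$ be a standard normal variable, all
independent. If $H$ is continuously differentiable and $\Phi\ge0$ is even and convex, then
\begin{equation}\label{Eq_MP}
\E\Phi(H(g)-\E H(g))\le\E\Phi(H(g)-H(g'))\le\E\Phi(2g_0|\nabla H(g)|).
\end{equation}
For $k\ge2$, differentiability away from the origin suffices, because the path
$g\sin\alpha+g'\cos\alpha$ used in the proof avoids the origin almost surely.

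\subsection{Proof of Theorem \ref{Thm_clip}}

Algorithm~\ref{Alg} commutes with invertible affine maps applied to all rows. We may therefore
assume that $\theta=(0,I_d)$ and $f=f_\theta$. We take $\eta_1$ small depending on $\rho$, and
then $c_\rho$ small depending on $\eta_1$. In particular $n$ is large, and constants and powers
of $\log(1/\eta_j)$ can be absorbed into small powers of $1/\eta_j$. By \eqref{Eq_par}, there
are at least $K$ spare rows, and
\begin{equation}\label{Eq_sizes}
1\le b_J\sqrt n\le C_\rho,\qquad
\eta_J\ge\tfrac12(K/n)^{1/20}\ge\tfrac12n^{-1/40}.
\end{equation}

The main task is to show that $\mathcal Z$ has large probability. We represent the gradient of
$F$ by a Markov chain whose jumps carry parts of the gradient into the pool. We show that the
gradient stays evenly spread over the rows (Lemmas~\ref{Lem_spread} and \ref{Lem_path}) and that
jumps are rare (Lemmas~\ref{Lem_charge} and \ref{Lem_few}). It follows that idle rows have little
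influence after the last round.

\paragraph{A single step.}
Put $\chi(x,u_i)=x-\ind\{u_i>\gamma_j\}\psi_j(x)$. The centre solves
$\Av\chi(F-F^\circ,u_i)=0$. Since $\partial_x\chi\in[0,1]$, with value one if row $i$ is idle,
the solution exists and is unique. It is continuously differentiable in $z$ by the implicit
function theorem. Let
\[
a=\partial_x\chi(F-F^\circ,u_i),\qquad\text{so that}\quad \Av a\ge\gamma_j .
\]
Differentiation gives
\begin{equation}\label{Eq_grad}
\nabla F'=(1-a)\nabla F+\frac a{\Av a}\,\E_{V,u_i'}\big[a(Vz,u')\,V^T\nabla F(Vz,u')\big],
\end{equation}
where gradients refer to $z$ and $u'$ is $u$ with the $i$-th label redrawn.

\begin{Lem}\label{Lem_step}
All functions $F$ in Algorithm~\ref{Alg} have values in $I$ and expectation $\E_\theta f$. In
round $j$ they are invariant under $\G(P_j)$ and do not depend on the rows after $n_j$. From the
step for row $i$ in round $j$ until the next step for this row, $F$ is constant in
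$u_i\in[0,\gamma_j]$ and $\big|F-F|_{u_i=0}\big|\le b_j$. Before the first step for row $i$, it
does not depend on $u_i$.
\end{Lem}

\begin{proof}
If $F$ increases pointwise, so does $F^\circ$. The right side of \eqref{Eq_step} is
non-decreasing in both $F$ and $F^\circ$. Hence a step preserves order. It also fixes constants
and commutes with their addition. This gives the claim on the range.

The claims on $u_i$ hold directly after the step for row $i$. A step for another row acts
separately for each value of $u_i$, so it preserves all inequalities
$F|_{u_i=x}\le F|_{u_i=x'}+b$. The other claims follow from the definition of a step.
\end{proof}

\paragraph{A Markov chain.}
After each round $j\ge0$ we insert a \textit{closing step} that leaves $F$ unchanged; round $0$
consists of this step only. Number all steps by $\tau=1,2,\dots$. Let $F_\tau$ be the function
after step $\tau$, and let $T_j$ be the closing step of round $j$.

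We define states $\omega_\tau=(z^{(\tau)},u^{(\tau)})$, where $\omega_0$ consists of a standard
normal matrix and independent uniform labels. In the step for row $i$, the chain stays where it
is with probability $1-a(z,u)$. Otherwise it \textit{jumps} to $(Vz,u')$, where $(V,u_i')$ has
density $a(Vz,u')/\Av a\le1/\gamma_j$ with respect to the Haar and uniform measures. In a
closing step, it moves to $(Vz,u)$ with $V$ Haar distributed on $\G(P_j)$. Let $V_\tau$ be the
matrix applied in step $\tau$ (the identity if the chain stays), and put
$O_\tau=V_\tau\cdots V_1$.

The weight $a(z,u)a(Vz,u')/\Av a$ is unchanged if the two states are exchanged and $V$ is
replaced by $V^T$. So each step is reversible, and all $\omega_\tau$ have the same law. Formula
\eqref{Eq_grad} now reads
$\nabla F_\tau(\omega_\tau)=\E[V_\tau\nabla F_{\tau-1}(\omega_{\tau-1})\mid\omega_\tau]$. For
closing steps this holds by invariance. Given $\omega_\tau$, everything up to time $\tau$ is
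independent of everything afterwards. Hence, with $G_0=\nabla F_0(\omega_0)$,
\begin{equation}\label{Eq_rep}
\nabla F_\tau(\omega_\tau)=\E[O_\tau G_0\mid\omega_\tau].
\end{equation}

We also need derivatives along rotations. For $z=z^{(0)}$, let $M_0$ be the $n\times n$ matrix
whose block $[m]\times([n]\setminus[m])$ is
$\nabla f(\tilde z_{[m]})\,\tilde z_{[n]\setminus[m]}^T$ and whose other entries vanish. The
matrix $\nabla f(w)w^T$ is symmetric, because $f$ is orthogonally invariant. Thus
$\langle G_0,Az^{(0)}\rangle=\langle M_0,A\rangle$ for every skew-symmetric $A$ with $A\one=0$.
For such $A$ and $M_\tau=O_\tau M_0O_\tau^T$, \eqref{Eq_rep} yields
\begin{equation}\label{Eq_rot}
\langle\nabla F_\tau(\omega_\tau),Az^{(\tau)}\rangle=\E[\langle M_\tau,A\rangle\mid\omega_\tau].
\end{equation}

Put $Q_\tau=O_\tau[M_0,\sqrt n\,G_0]$ and $R=|Q_0|^2$. Each row of $Q_\tau$ is at least as long
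as the corresponding rows of $M_\tau$ and $\sqrt n\,O_\tau G_0$. Conditioning on the first $m$
rows of $z^{(0)}$ and using $\|\chi^2_n\|_q\le C(n+q)$, we obtain from the assumption on $f$
\begin{equation}\label{Eq_R}
\|R\|_{\rho m/2}\le Cn,\qquad\PR(R>eCn)\le e^{-\rho m/2}.
\end{equation}

Let $S_j$ be the set of rows at whose step the chain jumps in round $j$. For $j\ge1$ define
\[
\ell_j=|S_j|/n,\qquad\ell_{j,i}=|S_j\cap[i]|/n,\qquad
\beta_j=\sum_{k\in S_j}|(Q_{T_{j-1}})_{k\cdot}|^2,
\]
and put $\ell_0=1$, $\beta_0=R$. The rows of $Q$ in $P_j$ vanish at the start of round $j\ge1$.
Consequently, every block of rows of $Q$ that is rotated in round $j\ge0$ has squared norm at
most $\beta_j$.

We say that row $k$ is \textit{released} when the chain jumps at its step, and also at the
closing step of its pool. A row $k\le n_j$ whose label is at most $\gamma_j$ at time $T_j$ has
been released in round $j$, because $a=1$ for idle rows. All rows $k\le m$ are released in
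round $0$.

\paragraph{The gradient is evenly spread.}
Fix $1\le j\le J+1$. Write $\eta,\gamma,r,s$ for $\eta_j,\gamma_j,r_j,s_j$, and put
$\lambda=\eta^{-0.01}$. Let $M$ and $Q$ without time index denote the matrices at time
$T_{j-1}$. For distinct $k,l\le n_{j-1}$ define, with $0/0=0$,
\[
\nu_k=|Q_{k\cdot}|^2+|M_{\cdot k}|^2,\qquad x_k=\frac{r\nu_k}R,\qquad
x_k'=\frac{r|Q_{k\cdot}|^2}{\beta_{j-1}}\,\ind\{k\text{ is released in round }j-1\},
\]
and $x_{kl}=x_k+x_k'+rM_{kl}^2/(\nu_k+\nu_l)$.

\begin{Lem}\label{Lem_spread}
(a) If $\mathcal D$ is a fixed family of at most $r/4$ disjoint ordered pairs, then
\[
\E\exp\Big(c\sum_{(k,l)\in\mathcal D}x_{kl}\Big)\le\exp\big(C|\mathcal D|\log^2(1/\eta)\big).
\]
(b) With probability at least $1-\exp(-c\eta^{8.1}n)$,
\[
\sum_{k\ne l}x_{kl}\ind\{x_{kl}>\lambda\}\le\eta^8n^2,\qquad
\sum_kx_k\ind\{x_k>\lambda\}\le\eta^8n,\qquad
\sum_kx_k'\ind\{x_k'>\lambda\}\le\eta^8n .
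\]
\end{Lem}

\begin{proof}
(a) Let $V$ be Haar distributed on $\G(B)$, where $|B|\ge r/2$, and let $k\in B$. Restricted to
$B$, row $k$ of $V$ equals $\one_B/|B|$ plus a uniform vector on a sphere of radius less than one
in $\one_B^\perp$. Therefore, for any fixed matrix $y$ with rows indexed by $B$,
\begin{equation}\label{Eq_ratio}
\E\exp\big(c\,r|(Vy)_{k\cdot}|^2/|y|^2\big)\le2 .
\end{equation}
For one column this is the sub-Gaussian tail of a coordinate on the sphere. The general case
follows by convexity.

We may assume that the rows occurring in $\mathcal D$ are released one at a time. Indeed, if
$k_1,k_2,\dots$ are those in a pool $P$, we generate its closing matrix by applying independent
Haar matrices from $\G(P),\G(P\setminus\{k_1\}),\dots$ in turn. The first releases $k_1$, the
second $k_2$, and so on. All blocks have at least $r/2$ rows.

Suppose that a row $k$, paired with $l$ in either order, is released from a block $B$ at time
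$\tau$. Record the ratio $r|(Vy)_{k\cdot}|^2/|y|^2$ for the following choices of $y$, taken
just before the rotation: the rows in $B$ of $Q_{\tau-1}$ and of $M_{\tau-1}^T$ and, if
$l\notin B$, the restrictions to $B$ of column $l$ and of row $l$ of $M_{\tau-1}$. By
\eqref{Eq_ratio}, H\"older's inequality and the bound on the density of a jump, the sum of these
four ratios has conditional exponential moment at most $2/\gamma$, for a smaller $c$. Each row
has at most $j$ opportunities of release up to time $T_{j-1}$. So the sum $\Xi$ of all recorded
ratios satisfies $\E e^{c\Xi}\le(2/\gamma)^{2j|\mathcal D|}$, where $j\le C\log(1/\eta)$.

After the last release of row $k$, the norms of row $k$ of $Q_\tau$ and of column $k$ of
$M_\tau$ no longer change. Hence $x_k$ and $x_k'$ are bounded by the ratios recorded at that
release. The entry $M_{kl}$ is fixed at the later of the last releases of $k$ and $l$. The other
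index is then outside the block, and the relevant vector $y$ has $|y|^2\le\nu_k+\nu_l$. Thus
$\sum_{\mathcal D}x_{kl}\le2\Xi$, which proves (a).

(b) Let $|\mathcal D|=p=\lfloor r/4\rfloor$. Expanding the product below and applying (a) to all
subfamilies gives
\[
\E\exp\Big(c\sum_{\mathcal D}(x_{kl}-\lambda/2)_+\Big)
\le\E\prod_{\mathcal D}\big(1+e^{c(x_{kl}-\lambda/2)}\big)\le(1+\eta^9)^p .
\]
Average over all $\mathcal D$. By Jensen's inequality, the mean $\bar x$ of
$(x_{kl}-\lambda/2)_+$ over all pairs satisfies $\E e^{cp\bar x}\le e^{p\eta^9}$. Hence
$\bar x\le\eta^8/2$ with the stated probability. The three bounds follow from
$x\ind\{x>\lambda\}\le2(x-\lambda/2)_+$ and $x_k,x_k'\le x_{kl}$.
\end{proof}

Now let $j\le J$ and $P=P_j$. Write $\omega^i$ and $M^i$ for $\omega_\tau$ and $M_\tau$ after
the step for row $i$ in round $j$, so that $M^0=M$. The unit vector
$\hat e_i=\sqrt{r/(r+1)}\,(e_i-\one_P/r)$ is orthogonal to $\one$. Define
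\[
\varrho_i=\sup_y\big|\langle M^{i-1},\hat e_iy^T-y\hat e_i^T\rangle\big|,\qquad
\Delta_i=\iota_i\Big(\varrho_i-\eta^{-1/8}\sqrt{\ell_{j-1}+\ell_{j,i-1}+\eta}\Big)_+ .
\]
Here $y$ runs over the unit vectors orthogonal to $\one$ with support in $P$. The indicator
$\iota_i$ equals one if row $i$ is idle in $\omega^{i-1}$, or equivalently in $\omega^0$.

\begin{Lem}\label{Lem_path}
There is an event $\mathcal E_j$ with $\PR(\mathcal E_j^c)\le e^{-3\eta^9n}$ on which
\[
\sum_i\iota_i\le\eta n/2,\qquad\beta_j\le\eta^{-0.12}(\ell_j+\eta)n,\qquad
\sum_i\Delta_i\le\eta^{3.5}n .
\]
\end{Lem}

\begin{proof}
Let $\mathcal E_j$ be the event that the first inequality holds, that $R\le Cn$, and that the
bounds of Lemma~\ref{Lem_spread}(b) hold for $j$ and, if $j\ge2$, for $j-1$. Its probability is
as claimed, by that lemma, \eqref{Eq_R} and Chernoff's bound for the independent labels in
$\omega^0$. On $\mathcal E_j$, every $S\subset[n_{j-1}]$ satisfies
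\begin{equation}\label{Eq_mass}
\sum_{k\in S}\nu_k\le(R/r)(\lambda|S|+\eta^8n).
\end{equation}
This gives the bound on $\beta_j$. In the same way
$\beta_{j-1}\le C\lambda(n/r)(\ell_{j-1}+\eta)n$, which is trivial for $j=1$.

By the form of $\hat e_i$,
\[
\varrho_i\le|M^{i-1}_{i,P}|+|M^{i-1}_{P,i}|+2|M^{i-1}_{P,P}|/\sqrt r .
\]
The matrix $M^{i-1}$ arises from $M$ by conjugation with an orthogonal matrix acting on the
coordinates $P\cup S$, where $S=S_j\cap[i-1]$. The rows of $M$ in $P$ vanish. If $\iota_i=1$,
then row $i$ was released in round $j-1$. In this case
\[
|M^{i-1}_{i,P}|^2\le\frac{\lambda\beta_{j-1}}r+\frac Rr\,x_i'\ind\{x_i'>\lambda\},\qquad
|M^{i-1}_{P,i}|^2\le\sum_{k\in S}M_{ki}^2,\qquad
|M^{i-1}_{P,P}|^2\le\sum_{k\in S}\nu_k .
\]
If $x_k,x_i,x_{ki}\le\lambda$, then $M_{ki}^2\le2\lambda^2R/r^2$. The sum of $M_{ki}^2$ over all
other pairs $k\ne i$ is at most
\[
\sum_{k:\,x_k>\lambda}\nu_k+\frac{2\lambda R}{r^2}\sum_{k\ne i}x_{ki}\ind\{x_{ki}>\lambda\}
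\le C\lambda(n/r)^2\eta^8n .
\]
Together with \eqref{Eq_mass}, this shows that
$\iota_i\varrho_i^2\le C\lambda^2(n/r)^2(\ell_{j-1}+\ell_{j,i-1}+\eta)+\xi_i$, with $\xi_i\ge0$
and $\sum_i\xi_i\le\eta^7n$. Since $C\lambda^2(n/r)^2\le\eta^{-1/4}$, we have
$\Delta_i\le\sqrt{\xi_i}$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\paragraph{Jumps are rare.}
Let $\Psi(x)=\E(2x\sqrt r\,|g_0|/|g|-s)_+$, where $g_0$ and $g$ are independent and standard
normal in $\R$ and $\R^r$. The twentieth moment of $\sqrt r|g_0|/|g|$ is bounded, and
$(y-s)_+\le s(y/s)^{20}$. Hence
\begin{equation}\label{Eq_Psi}
\Psi(\eta^{0.2}s+x)\le Cs\eta^4+Cx\qquad(x\ge0).
\end{equation}
Consider the following functions of $\omega^{i-1}$:
\[
\bar\varrho_i=\E[\varrho_i\mid\omega^{i-1}],\qquad
w_i=\iota_i\Big(1+\frac{\Psi(\bar\varrho_i/\sqrt r)}{\gamma^2s}\Big).
\]

\begin{Lem}\label{Lem_charge}
For $i\le l$ we have $\PR(i\in S_j\mid\omega^l)\le\E[w_i\mid\omega^l]$.
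\end{Lem}

\begin{proof}
Let $F$ be the function before the step for row $i$. Put $H=F|_{u_i=0}$, $h=\Av H$ and
$\kappa=\Av(|H-h|-s)_+$. By Lemma~\ref{Lem_step}, $|F-H|\le b_{j-1}$, and $F=H$ if row $i$ is
idle. We first show that
\begin{equation}\label{Eq_Ea}
\Av a\le\gamma+\kappa/(\gamma s).
\end{equation}
This is trivial where $\kappa>\gamma s$. Elsewhere
$\Av\chi(F-h-s,u_i)\le-\gamma s+\kappa\le0$, so $F^\circ\le h+s$, and symmetrically
$F^\circ\ge h-s$. If row $i$ is not idle, $a>0$ requires $|F-F^\circ|>b_{j-1}+3s$ and thus
$|H-h|>2s$. This event has $\Av$-probability at most $\kappa/s$, which proves \eqref{Eq_Ea}.

As $H$ is invariant under $\G(P)$, the value $H(Vz,u)$ depends on $V\in\G(\{i\}\cup P)$ only
through $V^T\hat e_i$. This vector is uniform on the unit sphere of an $r$-dimensional space. The
matrices $\hat e_iy^T-y\hat e_i^T$ generate its motions of unit speed in all tangent directions.
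By \eqref{Eq_rot}, the spherical gradient of $H$ has norm at most $\bar\varrho_i$ at almost every
state in which row $i$ is idle. Applying \eqref{Eq_MP} to $H$ as a function of $g/|g|$ gives
$\gamma\kappa\le\Av[\iota_i\Psi(\bar\varrho_i/\sqrt r)]$. Since $a=1$ if row $i$ is idle,
\eqref{Eq_Ea} implies $\Av[aw_i]=\Av w_i\ge\Av a$.

By reversibility, $\PR(i\in S_j\mid\omega^i)=a(\omega^i)$, and given $\omega^i$ and a jump, the
previous state has density $a/\Av a$ with respect to the averaging measure of $\Av$. Therefore
\[
\E[w_i\mid\omega^i]\ge a(\omega^i)\,\Av[aw_i]/\Av a\ge\PR(i\in S_j\mid\omega^i).
\]
The case $l>i$ follows from the Markov property.
\end{proof}

\begin{Lem}\label{Lem_few}
The numbers $v^{(j)}=\E\big(\E[\ell_j\mid\omega_{T_j}]-\eta_j\big)_+$ satisfy
$v^{(J)}\le\exp(-\eta_J^{10}n)$.
\end{Lem}

\begin{proof}
We have $v^{(0)}=0$. In round $j$, put
$v_l=\max_{i\le l}\E(\E[\ell_{j,i}\mid\omega^i]-\eta)_+$, with $v_l=0$ for $l\le0$. Let
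\[
y_i=\E[\ell_{j-1}+\ell_{j,i-1}+\eta\mid\omega^{i-1}]\le3,\qquad
\mathcal X_i=\{y_i>\eta_{j-1}+4\eta\}.
\]
For $k=\lfloor\eta n\rfloor$ we have $\ell_{j,i-1}\le\ell_{j,i-k}+\eta$. The Markov property and
Markov's inequality give
\begin{equation}\label{Eq_X}
\PR(\mathcal X_i)\le(v^{(j-1)}+v_{i-k})/\eta .
\end{equation}

If $\iota_i=1$, then $\bar\varrho_i\le\eta^{-1/8}\sqrt{y_i}+\E[\Delta_i\mid\omega^{i-1}]$ by
Jensen's inequality. Outside $\mathcal X_i$ we have $y_i\le3\eta_{j-1}$, and \eqref{Eq_par}
shows that $\eta^{-1/8}\sqrt{y_i/r}\le\eta^{0.2}s$. Using \eqref{Eq_Psi} and
$s\sqrt r\ge\eta^{0.15}$, we get
\[
w_i\le\iota_i+C\eta^2+C\eta^{-2.15}\E[\Delta_i\mid\omega^{i-1}]+\eta^{-3}\ind_{\mathcal X_i}.
\]
The variable $\Delta_i$ is determined before the step for row $i$. So Lemma~\ref{Lem_charge} and
the Markov property yield
\[
\E[\ell_{j,l}\mid\omega^l]\le\E\Big[\frac1n\sum_i\iota_i+C\eta^2+\frac{C\eta^{-2.15}}n\sum_i\Delta_i
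+\frac{\eta^{-3}}n\sum_{i\le l}\ind_{\mathcal X_i}\ \Big|\ \omega^l\Big].
\]
On $\mathcal E_j$ the first three terms add up to at most $\eta$. Their expectation over
$\mathcal E_j^c$ is at most $e^{-\eta^9n}$, by $\Delta_i\le2\sqrt R$, \eqref{Eq_sizes},
\eqref{Eq_R} and the Cauchy--Schwarz inequality. With \eqref{Eq_X} we arrive at
\[
v_l\le e^{-\eta^9n}+\eta^{-4}(v^{(j-1)}+v_{l-k}).
\]
At most $2/\eta$ iterations cover the round. Thus
$v^{(j)}\le v_{n_{j-1}}\le e^{\eta^{-2}}(e^{-\eta^9n}+v^{(j-1)})$. It follows that
$v^{(J)}\le J\exp(2\eta_J^{-2}-\eta_J^9n)$, and \eqref{Eq_sizes} gives the claim.
\end{proof}

\paragraph{Completion of the proof.}
Let $\eta=\eta_J$, $T=T_J$ and $p=2K\log(en/K)$. Then $K\asymp\eta^{20}n$ and
$p\asymp K\log(1/\eta)$. Lemma~\ref{Lem_few} gives
$\|\E[\ell_J\mid\omega_T]\|_p\le\eta+(v^{(J)})^{1/p}\le2\eta$. With Lemma~\ref{Lem_path},
$\beta_J\le R$ and \eqref{Eq_R}, we obtain
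\[
\|\E[\beta_J\mid\omega_T]\|_p\le3\eta^{0.88}n+\|R\|_{2p}\,\PR(\mathcal E_J^c)^{1/(2p)}
\le C\eta^{0.88}n .
\]

Fix $D$ with $|D|\le K$, put $D'=D\cap[n_J]$, and let $\nabla_{D'}$ be the gradient in these
rows. Lemma~\ref{Lem_spread}(a) with $j=J+1$ shows that
$\|\sum_{k\in D'}x_k'\|_p\le CK\log^2(1/\eta)$. Consider the event that all labels in $D'$ are
at most $\gamma_J$ at time $T$. On this event all rows of $D'$ were released in round $J$, so
\eqref{Eq_rep} and the Cauchy--Schwarz inequality give
\[
|\nabla_{D'}F_T(\omega_T)|^2\le\frac1{n\,r_{J+1}}\,
\E\Big[\sum_{k\in D'}x_k'\ \Big|\ \omega_T\Big]\,\E[\beta_J\mid\omega_T].
\]
The event is independent of $z^{(T)}$ and has probability at least $\gamma_J^K\ge C^{-p}$. The
conditional expectation of $F_T$, given this event and $z^{(T)}$, is $\bar F_D$. Therefore
\[
\big\|\,|\nabla_{D'}\bar F_D|\,\big\|_p^2\le C\,(K/n)\,\eta^{0.78}\log^2(1/\eta).
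\]
The function $\bar F_D$ does not depend on the spare rows, and $z^D$ replaces the rows in $D'$
by independent copies. By \eqref{Eq_MP} with $\Phi(x)=|x|^p$,
\[
\|\bar F_D(z)-\bar F_D(z^D)\|_p\le C\frac K{\sqrt n}\,\eta^{0.39}\log^{3/2}(1/\eta)
\le t\eta^{1/3}/e .
\]
There are at most $(en/K)^K=e^{p/2}$ sets $D$. Markov's inequality now gives
$\PR(z\notin\mathcal Z)\le e^{-p/2}$.

Let $z,z'\in\mathcal Z$ differ exactly in the rows $D$. If $|D|\le K$, then
$\bar F_D(z^D)=\bar F_D(z'^D)$, and $|\bar F-\bar F_D|\le b_J|D|$ by Lemma~\ref{Lem_step}. Hence
\[
|\bar F(z)-\bar F(z')|\le2b_J|D|+2t\eta^{1/3}.
\]
For $|D|>K$ this holds because $b_JK\ge t$. So $|f^*-\bar F|\le2t\eta^{1/3}$ on $\mathcal Z$.
Since $\E_\theta\bar F=\E_\theta f$,
\[
|\E_\theta f^*-\E_\theta f|\le2t\eta^{1/3}+te^{-p/2}\le Ct(t/\sqrt m)^{1/60}.
\]
By construction $f^*$ has sensitivity at most $2b_J\le C_\rho/\sqrt m$. It is Borel measurable,
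because $\bar F$ is continuous and $\mathcal Z$ is closed, hence $\sigma$-compact. \qed

\subsection{Smoothing a test}

The next lemma turns a test into statistics that satisfy the gradient condition of
Theorem~\ref{Thm_clip}. Gaussian noise cannot be added for this purpose, since the covariance is
unknown, so we average over rotations instead. The smoothing effect of such averages (Radon
transforms) is also central in Klartag and Regev (2011). Their spectrum on Grassmannians goes
back to Grinberg (1986); we derive the bound that we need.

\begin{Lem}\label{Lem_smooth}
Let $\rho\in(0,1]$, $m\ge C_\rho$, $r=\lceil\rho m\rceil$, $q=\lfloor r/4\rfloor$ and
$1\le L\le c_\rho m$. Let $\varphi$ be a test on $m$ observations and $\Theta$ a finite set of
parameters. There are regular functions $f_1,f_2$ of $m+3r$ rows with $0\le f_1\le1$ and
\[
\log(e^{-L}+f_1^2)\le f_2\le\log(e^{-L}+f_1),
\]
such that for all $\theta\in\Theta$
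\[
|\E_\theta f_1-\E_\theta\varphi|\le e^{-c_\rho m},\qquad
\Gamma_{\theta,q}(f_1)\le C_\rho,\qquad\Gamma_{\theta,q}(f_2)\le C_\rho\sqrt L .
\]
\end{Lem}

\begin{proof}
\textit{Construction.} Put $m_k=m+kr$. Let $z$ be a sample of size $m_3$ and let $U$ be Haar
distributed on $O(m_3)$. The first $m_1$ rows of $U\tilde z$ have the form $[g,y]$ with
$y=g\mu^T+\zeta\Sigma^{1/2}$, where $\zeta$ is standard normal and independent of $g$. The
variable $|g|^2/m_3$ has a Beta$(m_1/2,r)$ law, so $|g|^2\ge m$ except with probability
exponentially small in $m$. In that case choose, measurably in $g$, an orthogonal $W$ such that
the first $m$ entries of $Wg$ equal one. The first $m$ rows of $Wy$ are then a sample from
$\mathcal N(\mu,\Sigma)$, and we apply $\varphi$ to them. Otherwise we return zero.

Approximate the resulting function of $[g,y]$, in $L^1$ under the finitely many laws, by a
smooth, compactly supported function with values in $[0,1]$. Average it over $O(m_1)$ and call
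the result $\varphi_1$. For a matrix with $m_2$ rows, let $\varphi_2$ be the average of
$\varphi_1$ at the first $m_1$ rows of a Haar rotation. For $w$ with $m_3$ rows put
$h(U)=\varphi_2((Uw)_{[m_2]})$, and write $\langle\cdot\rangle$ for the average over $U$. Define
\[
f_1(w)=\langle h\rangle,\qquad f_2(w)=\log(e^{-L}+\langle h^2\rangle).
\]
Only the gradient bounds remain to be shown. The averages commute with right multiplication by
$A_\theta$, so we may assume that $\theta=(0,I_d)$.

\textit{Derivatives along rotations.} Fix $w$. Let $\partial_{ab}$ be the derivative along the
rotation of rows $a$ and $b$, and put $\mathcal I=\sum_{a<b}\langle(\partial_{ab}h)^2\rangle$. We
claim that
\begin{equation}\label{Eq_dir}
\mathcal I\le C_\rho\,m\,L\,(e^{-L}+\langle h^2\rangle).
\end{equation}
The value $h(U)$ depends only on the span $E'$ of the first $m_2$ rows of $U$. We have
$h=\mathcal Rh_1$, where $h_1$ is a $[0,1]$-valued function of $m_1$-dimensional subspaces and
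$\mathcal R$ averages over $E\subset E'$. On either Grassmannian, let $\mathcal P_k$ be the space
of polynomials of degree at most $k$ in the entries of the orthogonal projection $\Pi_E$.

We use three facts on the zonal polynomials $C_\kappa$, indexed by the partitions $\kappa$ of
$k$ (Muirhead, 1982, Section 7.2).
\begin{itemize}
\item They are homogeneous of degree $k$, and $\sum_\kappa C_\kappa(X)=(\operatorname{tr}X)^k$.
\item For symmetric $a\times a$ matrices $X,Y$, the Haar average of $C_\kappa(XVYV^T)$ over
$V\in O(a)$ equals $C_\kappa(X)C_\kappa(Y)/C_\kappa(I_a)$.
\item Up to a factor depending only on $\kappa$, $C_\kappa(I_a)=\prod(a+2l-i-1)$, with the
product over the boxes of $\kappa$ in row $i$ and column $l$. Moreover, $C_\kappa$ vanishes on
matrices whose rank is less than the number of parts of $\kappa$.
\end{itemize}
By the first fact, the functions $C_\kappa(A\Pi_E)$ with symmetric $A$ span $\mathcal P_k$
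modulo $\mathcal P_{k-1}$. By the others, $\mathcal R$ maps $C_\kappa(A\Pi_E)$ to
$C_\kappa(A\Pi_{E'})$ times a factor between zero and
\[
\vartheta_k=\prod_{l=0}^{k-1}\frac{m_1+2l}{m_2+2l}\le(1+2k/m_2)^{-r/2}.
\]
The adjoint $\mathcal R^*$ averages over $E'^\perp\subset E^\perp$. It therefore maps
$C_\kappa(A\Pi_{E'^\perp})$ to $C_\kappa(A\Pi_{E^\perp})$ times a factor in $[0,1]$. Also,
$C_\kappa(A\Pi_{E^\perp})=(-1)^kC_\kappa(A\Pi_E)$ modulo $\mathcal P_{k-1}$. So both operators
respect the spaces $\mathcal P_k\ominus\mathcal P_{k-1}$, and the eigenvalues of
$\mathcal R\mathcal R^*$ on this space are at most $\vartheta_k$. The component of $h$ in it has
squared norm at most $\vartheta_k$.

The Laplacian $-\sum_{a<b}\partial_{ab}^2$ preserves $\mathcal P_k$. Its eigenvalues there are
at most $2k(2k+m_3)$, since these functions are polynomials of degree at most $2k$ in $U$. For
every $k_0$ it follows that
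\[
\mathcal I\le2k_0(2k_0+m_3)\langle h^2\rangle+\sum_{k>k_0}2k(2k+m_3)\vartheta_k .
\]
For $k\le m_2$ we have $\vartheta_k\le e^{-rk/(2m_2)}$, and the terms with $k>m_2$ add up to at
most $Cm^32^{-r/2}$. Taking for $k_0$ a large multiple of $L$, depending on $\rho$, proves
\eqref{Eq_dir}.

\textit{From rotations to the gradient.} Now let $w=\tilde\zeta$. Write
$G=\nabla\varphi_2((Uw)_{[m_2]})$ and let $B$ consist of the last $r$ rows of $Uw$. By the
invariance of $\varphi_2$, $\sum_{a<b}(\partial_{ab}h)^2=|GB^T|^2$. Put $\xi=r|G|^2/|GB^T|^2$,
with $\xi=0$ if $G=0$. We show that $\|\xi\|_q\le8$.

Condition on the first $m_2$ rows of $Uw$. By convexity of $x\mapsto x^{-q}$, it suffices to
bound $\E|Bv|^{-2q}$ for unit vectors $v=(v_0,v')$. Here $Bv=v_0g_1+|v'|g_2$, where $g_1$ is the
first column of $B$ and is uniform on a sphere in $\R^r$, and $g_2$ is an independent standard
normal vector. Since $|x|^{-2q}$ is superharmonic on $\R^r$, dropping either summand increases
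the expectation. So it is at most $2^q(|g_1|^{-2q}+\E|g_2|^{-2q})$. Unconditionally, $g_2$ has
the law of $g_1$ times an independent factor with second moment one. Hence
$\E|g_1|^{-2q}\le\E|g_2|^{-2q}\le(r-2q)^{-q}$, and $\E\xi^q\le2\cdot4^q$.

By the Cauchy--Schwarz inequality and \eqref{Eq_dir} with $L=1$,
\[
|\nabla f_1|\le\langle|G|\rangle\le(\mathcal I\langle\xi\rangle/r)^{1/2}
\le C_\rho\langle\xi\rangle^{1/2}.
\]
As $0\le h\le1$, H\"older's inequality gives
$\langle h^2\xi\rangle\le\langle h^2\rangle^{1-1/L}\langle\xi^L\rangle^{1/L}
\le e\,(e^{-L}+\langle h^2\rangle)\langle\xi^L\rangle^{1/L}$. Therefore
\[
|\nabla f_2|\le\frac{2(\mathcal I\langle h^2\xi\rangle/r)^{1/2}}{e^{-L}+\langle h^2\rangle}
\le C_\rho\sqrt L\,\langle\xi^L\rangle^{1/(2L)}.
\]
Since $L\le q$, both bounds follow from $\|\xi\|_q\le8$.
\end{proof}

The restriction to finitely many parameters is harmless.

\begin{Lem}\label{Lem_comp}
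Fix $n$, $\ve$, a set of parameters $\Theta$ and closed intervals $I_\theta$. Suppose that for
each finite subset of $\Theta$ some $\ve$-DP test satisfies $\E_\theta\varphi\in I_\theta$ on that
subset. Then some $\ve$-DP test does so on all of $\Theta$.
\end{Lem}

\begin{proof}
The tests form a net in $L^\infty(\R^{n\times d})$, indexed by the finite subsets. Let $\varphi$
be a weak-$*$ cluster point. Normal densities are integrable, so $\E_\theta\varphi\in I_\theta$
for all $\theta$. Adjacency is translation invariant. Hence the averages of an $\ve$-DP test over
the cubes $z+[-1/k,1/k]^{n\times d}$ satisfy \eqref{Eq_DP} everywhere, and so do those of
$\varphi$. Their upper limit as $k\to\infty$ again satisfies \eqref{Eq_DP}. By Lebesgue's
differentiation theorem it equals $\varphi$ almost everywhere.
\end{proof}

\subsection{Proof of Theorem \ref{Thm_main} and Corollary \ref{Cor_sqrt}}

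A majority vote over $k$ independent tests with errors at most $\delta\le1/3$ has errors at most
$(4\delta(1-\delta))^{k/2}\le\delta^{k/20}$. Thus
\begin{equation}\label{Eq_maj}
N(\delta^x)\le CxN(\delta)\qquad(x\ge1).
\end{equation}

\textit{Lower bound.} Let $\varphi$ be $\ve$-DP with group size $n$ and errors at most $1/3$.
Its sensitivity is at most $\ve$, so $2n\ve\ge1/3$. By the bounded differences inequality
(McDiarmid, 1989), the test $\ind\{\varphi>1/2\}$ has errors at most
$\delta_0=\exp(-1/(36n\ve^2))$. For $\delta=\min(\delta_0,1/3)$ we have $N(\delta)\le n$ and
$1/(\ve^2\log(1/\delta))\le36n$. So the right side of \eqref{Eq_main} is at most $43n$.

\textit{Upper bound.} Fix $\delta\le1/3$ with $N(\delta)<\infty$. For a large universal constant
$A$ put
\[
L=50\min\{\log(1/\delta),1/\ve\},\qquad
m=\Big\lceil A\Big(N(\delta)+\frac1\ve+\frac1{\ve^2\log(1/\delta)}\Big)\Big\rceil .
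\]
Then $50\le L\le50m/A$ and $mL\ve^2\ge A$. By \eqref{Eq_maj}, some test on $m$ pairs has errors
at most $e^{-L}$. By Lemma~\ref{Lem_comp} we may assume that $H_0$ and $H_1$ are finite.

Apply Lemma~\ref{Lem_smooth} with $\rho=1$, and put $f_3=(f_2+L)/(L+1)\in[0,1]$. Under $H_0$,
Jensen's inequality gives $\E_\theta f_2\le-L+\log3$, so $\E_\theta f_3\le0.1$. Under $H_1$ we
have $f_1\ge1/2$ with probability at least $0.98$. Hence $\E_\theta f_2\ge-\log4-0.02L$ and
$\E_\theta f_3\ge0.9$.

For a small universal $c$, the function $c\sqrt Lf_3$ of $4m$ rows satisfies the conditions of
Theorem~\ref{Thm_clip} with $t=\sqrt L$ and $\rho=1/20$. After rescaling we obtain a
$[0,1]$-valued statistic of at most $5m$ pairs. Its sensitivity is at most
$C/\sqrt{Lm}\le C\ve/\sqrt A$, and its expectation is within $CA^{-1/120}$ of $\E_\theta f_3$.
For large $A$, the test \eqref{Eq_mix} has errors at most $1/3$. Thus $N^{DP}(\ve)\le5m$.

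The corollary follows from \eqref{Eq_main} and \eqref{Eq_maj} by taking $\delta=3^{-x}$ with
$x=1+1/(\ve\sqrt{N(1/3)})$. \qed

\subsection{Proof of Theorem \ref{Thm_free}}

(i) We may assume that $m$ is large and, by Lemma~\ref{Lem_comp}, consider finitely many
parameters. Take $f_1$ from Lemma~\ref{Lem_smooth}, with $\rho/4$ in place of $\rho$. Apply
Theorem~\ref{Thm_clip} to $f_1/C_\rho$, with $t=1$ and $\rho/80$ in place of $\rho$. This uses at
most $(1+\rho)m$ pairs. After rescaling we have a $[0,1]$-valued statistic with sensitivity at
most $C_\rho/\sqrt m$, whose expectation is within $C_\rho m^{-1/120}$ of $\E_\theta\varphi$.
Now use \eqref{Eq_mix}.

(ii) Let $\ve\sqrt m\le A$, take unit variances and $\mu_Y=0$, and fix $x>0$. The samples with
$\mu_X=0$ and $\mu_X=-x/\sqrt m$, of size at most $2m$, can be coupled so that they differ in at
most $x\sqrt m$ observations with probability tending to one. Suppose that the left side of
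\eqref{Eq_free} tends to zero. Then $\varphi^{DP}$ has rejection probability $1/2+o(1)$ under
the first parameter. By \eqref{Eq_DP}, it has rejection probability at least $e^{-Ax}/2-o(1)$
under the second. There the rejection probability of $\varphi$ is at most $e^{-x^2/4}$, which is
a contradiction for large $x$. \qed

\subsection{Proof of Corollaries \ref{Cor_hot} and \ref{Cor_sparse}}

Write $L=\log(1/\delta)$. The non-private calculations below use standard arguments and are
included for completeness.

\textit{Sparse differences.} We show that
\begin{equation}\label{Eq_sp}
N(\delta)\asymp\Delta^{-2}\big(L+s\log(1+\sqrt{dL}/s)\big).
\end{equation}
For the upper bound, $W=\sqrt{n/2}\,(\bar X-\bar Y)$ has law $\mathcal N(\vartheta,I_d)$, with
$|\vartheta|^2\ge n\Delta^2/2$ under $H_1$. Let $T$ be the distance of $W$ from the cube
$[-a,a]^d$. This function is $1$-Lipschitz, so $T$ is within $C\sqrt L$ of $(\E T^2)^{1/2}$ with
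probability at least $1-\delta$. Under $H_0$, $\E T^2=dv$ with $v\le e^{-a^2/2}$. It therefore
suffices that $\E T^2\ge dv+C(L+\sqrt{Ldv})$ under $H_1$.

If $s>\sqrt{dL}$, take $a=0$, for which $\E T^2=d+|\vartheta|^2$. Otherwise take
$a^2=2\log(dL/s^2)$. Then $\sqrt{Ldv}\le s$, and Jensen's inequality gives
$\E T^2\ge dv+|\vartheta|^2/2-s(1+a^2)$. Both cases yield the upper bound in \eqref{Eq_sp}.

For the lower bound, \eqref{Eq_maj} gives errors at most $\delta^3$ with $n\le CN(\delta)$. The
two errors of any test add up to at least $\frac12e^{-KL}$ (Tsybakov, 2009, Lemma 2.6). So every
mixture of alternatives has Kullback--Leibler divergence at least $3L-\log4\ge L$ from the null
distribution with zero means. A single alternative with $\mu_Y=0$ gives $n\Delta^2/2\ge L$. Now
give $\mu_X$ a uniform support of size $s$ and entries $\pm\Delta/\sqrt s$ with random signs.
The second moment of the likelihood ratio bounds the divergence by
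$(s^2/d)(\cosh(n\Delta^2/s)-1)$ (Baraud, 2002). Hence $n\Delta^2\ge s\log(1+\sqrt{dL}/s)$, and
\eqref{Eq_sp} follows.

Both terms of \eqref{Eq_sp} increase in $L$. Up to a factor of two, the infimum in
\eqref{Eq_main} may thus be taken for each of them separately. The first contributes
$\Delta^{-2}+1/(\Delta\ve)$. For the second put $x=\sqrt{dL}/s$, $x_0=\sqrt{d\log3}/s$ and
$y=(d\Delta^2/\ve^2)^{1/3}/s$. It contributes
\[
\frac s{\Delta^2}\inf_{x\ge x_0}\{\log(1+x)+y^3/x^2\}\asymp\frac s{\Delta^2}\log(1+x_0+y).
\]
Here the upper bound follows by taking $x=\max(x_0,y,y^{3/2})$, and the lower bound by
distinguishing $x\ge y$ and $x<y$. The terms $\Delta^{-2}$ and $1/\ve$ are dominated by the
others. This proves Corollary~\ref{Cor_sparse}.

\textit{Hotelling's problem.} We show that $N(\delta)\asymp d+\Delta^{-2}(L+\sqrt{dL})$. Let
$n\ge C(d+L)$. With probability at least $1-\delta$, the variable $\chi^2_d(\vartheta)$ is within
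$C(\sqrt{(d+\vartheta)L}+L)$ of $d+\vartheta$, and $\chi^2_{2n-1-d}$ has relative deviation at
most $C\sqrt{L/n}$. So Hotelling's test has errors at most $\delta$ once
$n\Delta^2\ge C(L+\sqrt{dL})$.

Conversely, \eqref{Eq_sp} with $s=d$ gives the second term. For the first, suppose that $2n<d$.
Let the first $d-1$ coordinates of all observations form a standard normal matrix $W$, which has
full row rank. Let the last coordinate be $W\beta$ plus standard normal noise, shifted by
$\Delta$ in the first sample under $H_1$. The Mahalanobis distance is then $\Delta$ for every
$\beta$. If $\beta\sim\mathcal N(0,A^2I_{d-1})$ and $A\to\infty$, the total variation distance
between the two mixtures tends to zero. Hence $N(\delta)\ge d/2$.

The optimization over $L$ is the one above with $s=d$, and Corollary~\ref{Cor_hot} follows. \qed

\end{document}
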